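# Finite-sample confidence of Bayesian tolerance intervals in linear mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the shortest two-sided Bayesian $(\delta,\alpha)$-tolerance interval under the usual noninformative prior is a frequentist $(\delta,\alpha)$-tolerance interval in every balanced nested random effects model if and only if its content $1-\delta$ is at least $2\Phi(\sqrt3)-1\approx0.9167$. The guarantee holds for all sample sizes, variance components and levels $\alpha$. In the one-way model it extends, for $\alpha\le1/5$, to the prior restricted to nonnegative variance components. Below the threshold we give a correction factor, which is about $1.00014$ at content $0.9$. For other balanced designs we bound the loss of confidence, and for unbalanced random intercept models we give a pivotal variant with guaranteed confidence.

## 1 Introduction

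A manufacturer who reports a $(\delta,\alpha)$-*tolerance interval* claims, with confidence $1-\alpha$, that it contains a fraction $1-\delta$ of future production. The data usually come in batches and are described by a linear mixed model (LMM). The confidence of an interval then depends on unknown ratios of variance components, which makes the claim hard to guarantee.

The frequentist intervals in common use are approximate. Liao and Iyer [11] used generalized pivots, Hoffman and Kringle [7] the modified large sample method, and Sharma and Mathew [15] higher-order asymptotics. The book [10] gives an overview. The confidence of these intervals is assessed by simulation.

The Bayesian definition goes back to Aitchison [1], and Wolfinger [19] applied it to variance components. Probability matching priors for two-sided intervals were derived from asymptotic expansions in [13]. Our starting point is the paper of Chen and van der Vaart [5], who showed how to compute the shortest Bayesian interval and proved that its confidence tends to $1-\alpha$ under a Bernstein–von Mises theorem. In applications the number of batches is small. With six unbalanced groups and vague proper priors, they found confidences between $0.907$ and $0.972$ at nominal level $0.95$.

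Finite-sample results are available for related problems. Syring, Miguez and Niemi [16] constructed valid prediction intervals in mixed models by non-Bayesian methods. Closest to our work is the recent proof by Taraldsen [17] that the Behrens–Fisher interval is conservative. It compares several estimated scales with their weighted geometric mean, a device that we use as well. For a tolerance interval this device does not give an exact result. The error of the centre and the spread of the future observation involve different combinations of the variance components, so that no single geometric mean serves for both.

In this paper we determine for which contents the shortest Bayesian interval has guaranteed confidence in balanced nested designs (Theorems 4.1 and 4.2). The guarantee holds at contents 95% and 99%, even with two batches, and fails very slightly at 90%. To our knowledge this is the first such guarantee for the Bayesian interval with more than one variance component. The proof expresses the excess confidence as an integral of covariances and determines their sign. Section 5 treats other balanced designs and unbalanced random intercept models. For the latter we replace the posterior by a pivotal distribution; the corresponding question for the full posterior remains open.

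## 2 Definitions and setup

### 2.1 Tolerance intervals

We observe data $X$ and wish to predict an independent variable with law $Q_\theta=N(\nu,\tau^2)$. An interval $\mathcal R(X)$ *fails* if $Q_\theta(\mathcal R(X))<1-\delta$. Its *confidence* is the sampling probability that it does not fail. It is a *frequentist* $(\delta,\alpha)$-tolerance interval if its confidence is at least $1-\alpha$ for every parameter value. It is a *Bayesian* one if the posterior probability of failure is at most $\alpha$. Throughout, $\alpha,\delta\in(0,1)$.

Define $r(z)>0$ by $\Phi(z+r)-\Phi(z-r)=1-\delta$, and set
$$\xi=r(0)=\Phi^{-1}(1-\delta/2),\qquad \psi(x)=r(\sqrt x)^2 .$$
Then $[A-B,A+B]$ fails if and only if $\tau^2\psi\bigl((A-\nu)^2/\tau^2\bigr)>B^2$. We write $F_k$ and $f_k$ for the distribution function and density of $\chi^2_k$.

### 2.2 Balanced designs

We use the reduction of a balanced LMM to sums of squares, as in [11], scaled so that $\tau^2$ has unit coefficients. The data are independent statistics $\hat\nu,S_1,\dots,S_p$, with $p\ge2$ and
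$$\hat\nu\sim N\Bigl(\nu,\sum_i h_i\lambda_i\Bigr),\qquad S_i=\lambda_iW_i,\quad W_i\sim\chi^2_{k_i},\qquad \tau^2=\sum_i\lambda_i. \tag{2.1}$$
The $\lambda_i>0$ are unknown. The $h_i$ are known, not all zero, and nonnegative unless stated otherwise. The variable $V=(\hat\nu-\nu)^2/\sum_i h_i\lambda_i$ is $\chi^2_1$ and independent of the $W_i$. The interval $\hat\nu\pm B$ fails if and only if $g(\lambda,V)>B^2$, where
$$g(\lambda,v)=\Bigl(\sum_i\lambda_i\Bigr)\,\psi\Bigl(v\,\frac{\sum_i h_i\lambda_i}{\sum_i\lambda_i}\Bigr). \tag{2.2}$$
Our main results concern designs with
$$h_1=h>0,\qquad h_2=\dots=h_p=0,\qquad k_1h\le1. \tag{2.3}$$

**Example 2.1** (Nested random effects). Let
$$X_{i_1\dots i_p}=\nu+\gamma^{(1)}_{i_1}+\gamma^{(2)}_{i_1i_2}+\dots+\gamma^{(p)}_{i_1\dots i_p},\qquad 1\le i_j\le m_j,$$
with $m_j\ge2$ and independent effects, those at level $j$ being $N(0,\sigma_j^2)$. The future observation has new effects at every level, so that $\tau^2=\sum_j\sigma_j^2$.

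Put $a_p=\sigma_p^2$ and $a_j=\sigma_j^2+a_{j+1}/m_{j+1}$. The sum of squares of the level-$j$ means about their parent means is $a_j\chi^2_{k_j}$, with $k_j=m_1\cdots m_{j-1}(m_j-1)$. These sums and the overall mean $\hat\nu\sim N(\nu,a_1/m_1)$ are independent and jointly sufficient. We obtain (2.1) with $\lambda_1=a_1$ and $\lambda_j=(1-1/m_j)a_j$ for $j\ge2$. Condition (2.3) holds, because $h=1/m_1$ and $k_1=m_1-1$.

**Example 2.2** (One-way random effects). For $m\ge2$ groups of size $n\ge2$, with group variance $d^2$ and error variance $\sigma^2$, we have $\lambda_1=d^2+\sigma^2/n$ and $\lambda_2=(1-1/n)\sigma^2$. The constraint $d^2\ge0$ reads $\lambda_2/\lambda_1\le n-1$.

### 2.3 The Bayesian interval

Let $\Pi_0$ be the prior $d\nu\prod_i d\lambda_i/\lambda_i$ on $\mathbb R\times(0,\infty)^p$. In the one-way model let $\Pi_+$ be its restriction to $d^2\ge0$. This is the prior of Box and Tiao [4], with density proportional to $\sigma^{-2}(\sigma^2+nd^2)^{-1}$ in $(\nu,d^2,\sigma^2)$.

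Given $(X,\lambda)$, the parameter $\nu$ is $N(\hat\nu,\sum_i h_i\lambda_i)$. For fixed $B$ the conditional probability of failure is therefore minimal at $A=\hat\nu$, and the shortest Bayesian interval is centred there (compare Lemma 3.1 of [5]).

Let $(V',W_1',\dots,W_p')$ be a copy of $(V,W_1,\dots,W_p)$, independent of the data, and put $\lambda_i'=S_i/W_i'$. Under $\Pi_0$ the vector $\lambda'$ is a draw from the posterior. Thus the shortest Bayesian interval is $\hat\nu\pm B$, with
$$B^2=\text{the }(1-\alpha)\text{-quantile of }g(\lambda',V')\text{ given }X. \tag{2.4}$$
Under $\Pi_+$ we also condition on $\lambda_2'/\lambda_1'\le n-1$. Algorithm 2 of [5] computes this interval, up to simulation error.

## 3 Half length for a normal future observation

The content enters only through $\psi$. Call a continuously differentiable function $\psi:[0,\infty)\to(0,\infty)$ *regular* if it is concave, $\psi'>0$, $\psi'(0)=\psi(0)$, and its elasticity
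$$\varepsilon(x)=x\psi'(x)/\psi(x)$$
is nondecreasing. A regular function is unbounded. It also satisfies $\psi-x\psi'\ge\psi(0)$, so that (2.2) is increasing in every $\lambda_i$.

Put $\delta_*=2-2\Phi(\sqrt3)\approx0.0833$, so that $\delta\le\delta_*$ means $\xi^2\ge3$.

**Lemma 3.1.** *Let $\psi(x)=r(\sqrt x)^2$.*

*(i) For every $\delta$ we have $0<\psi'/\psi\le1$, and $\psi(x)/x\to1$ as $x\to\infty$. As $x\to0$,*
$$\psi(x)=\xi^2\Bigl(1+x+\frac{3-\xi^2}{6}x^2+O(x^3)\Bigr). \tag{3.1}$$

*(ii) The function $\psi$ is regular if and only if $\delta\le\delta_*$.*

*(iii) If $1<\xi^2<3$, there is a regular $\bar\psi$ with $\psi\le\bar\psi\le\kappa_\delta^2\psi$, where*
$$\kappa_\delta=\max_{z\ge0}\frac{r(z)}{\xi\sqrt{1+z^2}}.$$

Expansion (3.1) is classical [8]. The constant $\sqrt3$ also appears in work on the coverage of intervals around biased estimators [2, 9], which concerns tail probabilities. Here we need global concavity of the squared quantile.

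*Proof.* The function $r$ is even and analytic, and $r(z)-z$ is bounded as $z\to\infty$. Implicit differentiation gives $r'(z)=\tanh(zr)$. With $x=z^2$ and $w=zr=\sqrt{x\psi(x)}$ this becomes
$$\frac{\psi'}{\psi}=\frac{\tanh w}{w}, \tag{3.2}$$
and (i) follows.

Now let $\xi>1$. Then $\delta<1/2$, and hence $r>z$. It follows that $(z/r)'=(r-z\tanh w)/r^2>0$, so that $\varepsilon=(z/r)\tanh w$ is increasing. With $u=2w/\sinh 2w\in(0,1)$, differentiation of (3.2) gives
$$\frac{2x\psi''}{\psi'}=2\varepsilon-(1+\varepsilon)(1-u)=2\varepsilon u-(1-\varepsilon)(1-u).$$
Multiply by $\psi/(1-u)$ and use that $\varepsilon\psi=w\tanh w$. We find that, for $x>0$, the sign of $\psi''$ is that of $-D$, where
$$D=\psi-x\psi'-j(w),\qquad j(w)=4\,\frac{\tanh w}{w}\cdot\frac{w^3}{\sinh2w-2w}.$$
Both fractions have negative derivatives, the second by the power series of $\sinh$. Therefore $D'=-x\psi''-j'(w)w'>0$ wherever $D\ge0$. Consequently, if $\psi''(x_0)\le0$ for some $x_0>0$, then $\psi''<0$ on $(x_0,\infty)$.

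Together with (3.1) this shows that $\psi$ is concave if $\xi^2>3$, and by a pointwise limit also if $\xi^2=3$. If $\xi^2<3$, then $\psi''(0)>0$. This proves (ii).

For (iii), the derivative of $\psi(x)/(1+x)$ has the sign of $\Lambda=(1+x)\psi'-\psi$. Here $\Lambda(0)=0$, and $\Lambda'=(1+x)\psi''$ is positive at first and changes sign at most once. The ratio $\psi(x)/(1+x)$ starts at $\xi^2>1$ and tends to $1$. Hence it increases to its maximum $\kappa_\delta^2\xi^2$ at a finite point $x_*$, and $\psi$ is concave beyond $x_*$. Take $\bar\psi(x)=\kappa_\delta^2\xi^2(1+x)$ for $x\le x_*$, and $\bar\psi=\psi$ beyond. The two pieces are tangent at $x_*$, and the stated properties follow. ∎

## 4 Frequentist justification in nested designs

In this section we show that the Bayesian interval (2.4) is a frequentist interval of the same level, and that the restriction on the content cannot be removed.

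**Theorem 4.1.** *Let $\delta\le\delta_*$. The shortest Bayesian $(\delta,\alpha)$-tolerance interval is a frequentist $(\delta,\alpha)$-tolerance interval in each of the following cases.*

*(a) The design satisfies (2.3), the prior is $\Pi_0$, and $\alpha\in(0,1)$. This includes every balanced nested random effects model.*

*(b) The model is the balanced one-way model with $d^2\ge0$, the prior is $\Pi_+$, and $\alpha\le1/5$.*

*In both cases the infimum of the confidence over the parameter set is exactly $1-\alpha$.*

**Theorem 4.2.** *Let $\delta>\delta_*$.*

*(i) For every $\alpha$, every number of groups $m\ge2$ and all sufficiently large $n$, the one-way model has a parameter with $d^2>0$ at which the confidence is less than $1-\alpha$, under both $\Pi_0$ and $\Pi_+$.*

*(ii) If $\xi>1$, then $\hat\nu\pm\kappa_\delta B$ is a frequentist $(\delta,\alpha)$-tolerance interval in cases (a) and (b) of Theorem 4.1.*

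Numerical integration of (3.2) gives $\kappa_{0.1}\approx1.00014$. Thus the failure at content 90% is repaired at negligible cost.

The priors need to be improper. Under a proper prior the average confidence equals $1-\alpha$, so that validity would force equality for almost every parameter.

An informal proof of Theorem 4.1(a) for $p=2$ runs as follows. If $S_1/S_2=s$, then failure under the posterior is an event $E_s$ in the space of the pivots $(V,W_1,W_2)$, and $\mathrm P(E_s)=\alpha$ for every fixed $s$. Failure under sampling is the same event with $s$ replaced by a multiple of $W_1/W_2$. As $s$ grows, $E_s$ gains some outcomes and loses others. If on balance it gains those with small $W_1/W_2$ and loses those with large $W_1/W_2$, then the substitution can only lower its probability. Concavity of $\psi$ ensures that the exchange goes in this direction.

### 4.1 A substitution inequality

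The following proposition makes this precise. It uses Lemma 4.1, which is proved with two further lemmas in Section 4.4.

Let $\psi$ be any regular function, let $h>0$ and $kh\le1$, and write
$$g(t,l,v)=(t+l)\,\psi\Bigl(\frac{hvt}{t+l}\Bigr).$$
Let $V\sim\chi_1^2$, $W\sim\chi^2_k$ and $M$ be independent, where $M$ has a positive density $f_M$ on $(0,\infty)$. Put $\Sigma=W/M$. Conditioning on $\Sigma=u$ means that $W=uM$ and that $M$ has density proportional to $y\mapsto yf_k(uy)f_M(y)$.

Fix $\rho_*\in(0,\infty]$. For $s>0$ let $q(s)$ be the $(1-\alpha)$-quantile of $g(s/W,1/M,V)$ given $\Sigma\le\rho_*s$, and set
$$E_s=\bigl\{g(s/W,1/M,V)>q(s)\bigr\}.$$

**Proposition 4.1.** *Suppose that $\rho_*=\infty$, or that*
$$\mathrm P(E_s\mid\Sigma=\rho_*s)\le\alpha\qquad\text{for all }s>0. \tag{4.1}$$
*Then, for all $t_0,l_0>0$ with $\rho_0:=l_0/t_0\le\rho_*$,*
$$\mathrm P\bigl(g(t_0,l_0,V)>l_0M\,q(\Sigma/\rho_0)\bigr)\le\alpha. \tag{4.2}$$

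*Proof.* Put $y_0=1/\psi(0)$. For $0<l<y_0$ and $v>0$ let $t=t(l,v)$ be the unique solution of $g(t,l,v)=1$, and define
$$\rho=\frac lt,\qquad \eta=-\frac{\partial\log t}{\partial\log l},\qquad K=\frac at\,f_k\Bigl(\frac at\Bigr), \tag{4.3}$$
where $a>0$. For $l\ge y_0$ set $t=K=K\eta=0$. In expectations these functions are evaluated at $(l,v)=(b/M,V)$, where $b>0$. For $u\in(0,\infty]$ let
$$H(a,b,u)=\mathrm P\bigl(g(a/W,b/M,V)>1,\ \Sigma\le u\bigr)=\mathrm E\,F_k\bigl(\min(a/t,uM)\bigr).$$

The integrand is continuous in $(a,b,u)$, because $t\le y_0-l$ for $l<y_0$. By Lemma 4.1 we have $0<\eta\le\rho\le y_0/t$, so that $K$ and $K\eta$ are bounded, locally uniformly in $a$. The integrand is therefore locally Lipschitz with a nonrandom constant. It is continuously differentiable near any given point, outside the null event that $b/M=y_0$ or $a/t=uM$. By dominated convergence $H$ is continuously differentiable, with
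$$a\,\partial_aH=\mathrm E[K;\rho<ub/a],\qquad b\,\partial_bH=\mathrm E[K\eta;\rho<ub/a]. \tag{4.4}$$
These formulas also hold for $u=\infty$, and both derivatives are positive by Lemma 4.1.

The quantile $q(s)$ solves $H(s/q,1/q,\rho_*s)=\alpha\mathrm P(\Sigma\le\rho_*s)$. By the implicit function theorem it is continuously differentiable, and hence so is
$$F(s,u)=\mathrm P(E_s,\Sigma\le u)-\alpha\mathrm P(\Sigma\le u).$$
This function satisfies
$$F(s,\rho_*s)=0,\qquad \partial_2F(s,u)=f_\Sigma(u)\bigl(\mathrm P(E_s\mid\Sigma=u)-\alpha\bigr).$$

Take $a=s/q(s)$ and $b=1/q(s)$, and put $\gamma_s=sq'(s)/q(s)$. By (4.4), for $c\in(0,\infty]$,
$$s\,\partial_1F(s,cs)=\mathrm E[K;\rho<c]\,\bigl(1-\gamma_s-\gamma_s\bar\eta(c)\bigr),\qquad \bar\eta(c)=\frac{\mathrm E[K\eta;\rho<c]}{\mathrm E[K;\rho<c]}. \tag{4.5}$$
This is nonnegative at $c=\rho_*$. Indeed, if $\rho_*=\infty$ it vanishes, and otherwise $\partial_1F(s,\rho_*s)=-\rho_*\partial_2F(s,\rho_*s)\ge0$ by (4.1).

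It follows that (4.5) is also nonnegative at $c=\rho_0$. If $\gamma_s<0$ this is immediate. If $\gamma_s\ge0$ it holds because $\bar\eta$ is nondecreasing, by Lemma 4.1.

By homogeneity, on $\{\Sigma=u\}$ the event in (4.2) coincides with $E_{u/\rho_0}$. Its probability minus $\alpha$ is therefore
$$\int_0^\infty\partial_2F(u/\rho_0,u)\,du=\Bigl[F(u/\rho_0,u)\Bigr]_0^\infty-\frac1{\rho_0}\int_0^\infty\partial_1F(u/\rho_0,u)\,du .$$
We have $|F(u/\rho_0,u)|\le\mathrm P(\Sigma\le u)$. Since $F(u/\rho_0,\rho_*u/\rho_0)=0$ and $\rho_*\ge\rho_0$, we also have $|F(u/\rho_0,u)|\le\mathrm P(\Sigma>u)$. The boundary terms vanish, and the last integrand is nonnegative. ∎

### 4.2 Validity

*Proof of Theorem 4.1.* By Lemma 3.1 the function $\psi$ is regular. Take $W=W_1$, $t_0=\lambda_1$ and
$$l_0=\sum_{i\ge2}\lambda_i,\qquad M=\prod_{i\ge2}W_i^{\lambda_i/l_0},$$
and define $M'$ in the same way from the $W_i'$.

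In case (a), the inequality of arithmetic and geometric means gives $\sum_{i\ge2}\lambda_i'\ge l_0M/M'$. Hence $B^2$ is at least the $(1-\alpha)$-quantile of $g(t_0W/W',l_0M/M',V')$ given the data. This quantile is $l_0Mq(\Sigma/\rho_0)$, for $\rho_*=\infty$. Proposition 4.1 bounds the probability of failure by $\alpha$.

In case (b), $M=W_2$ and $B^2=l_0Mq(\Sigma/\rho_0)$, for $\rho_*=n-1$. Condition (4.1) is verified in Lemma 4.2, and the proposition applies again.

Finally, let $\lambda_1=1$ and $\lambda_2,\dots,\lambda_p\to0$. Under either prior, $B^2\to cW_1$ almost surely, where $c$ is the $(1-\alpha)$-quantile of $\psi(hV)/W_1$. Since $g(\lambda,V)\to\psi(hV)$, the confidence tends to $1-\alpha$. ∎

We shall use repeatedly that nondecreasing functions of independent real variables have nonnegative covariance [6]. The same is true for nondecreasing functions of a pair whose second coordinate is stochastically increasing in the first. To see this, represent the second coordinate by its conditional quantile function and an independent uniform variable.

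**Corollary 4.1.** *The guarantee of Theorem 4.1 persists if the prior is multiplied by a positive function of $\lambda$ that is nondecreasing in every coordinate, provided the posterior is proper. In case (b) this includes the prior densities $1$ and $\sigma^{-2}$ for $(\nu,d^2,\sigma^2)$.*

*Proof.* Under $\Pi_0$ the $\lambda_i$ are independent given $X$. Under $\Pi_+$ the conditional posterior of $\lambda_1$ is a fixed law truncated below at $\lambda_2/(n-1)$, and hence is stochastically increasing in $\lambda_2$. In both cases the multiplier has nonnegative posterior covariance with $1\{g(\lambda,v)>c\}$, for all $v$ and $c$. It can therefore only increase $B$. The two examples correspond to the multipliers $\lambda_1\lambda_2$ and $\lambda_1$. ∎

The argument also justifies the Bayesian interval of Krishnamoorthy and Mathew [10], which is version KM of Algorithm 1 in [5]. Its half length $B_{\rm KM}$ is the posterior $(1-\alpha)$-quantile of $|\nu-\hat\nu|+\xi\tau$.

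**Corollary 4.2.** *Suppose that $h_2=\dots=h_p=0$ and that the prior is $\Pi_0$. For all $h_1>0$, $\delta$ and $\alpha$, the interval $\hat\nu\pm B_{\rm KM}$ contains $[\nu-\xi\tau,\nu+\xi\tau]$ with probability at least $1-\alpha$, for every parameter value.*

*Proof.* This interval is (2.4) for $\psi(x)=(\xi+\sqrt x)^2$. The corresponding $g$ is homogeneous, increasing in $(t,l)$, and smooth for $v>0$. Beyond these properties, the proofs of Proposition 4.1 and Theorem 4.1(a) use only Lemma 4.1, which covers this $\psi$ for every $h>0$. ∎

### 4.3 Sharpness of the threshold

*Proof of Theorem 4.2.* For (ii), note that the proof of Theorem 4.1 applies to any regular function. Let $\bar g$ and $\bar B$ correspond to the function $\bar\psi$ of Lemma 3.1. Then $g\le\bar g$ and $\bar B\le\kappa_\delta B$, so that
$$\mathrm P\bigl(g(\lambda,V)>\kappa_\delta^2B^2\bigr)\le\mathrm P\bigl(\bar g(\lambda,V)>\bar B^2\bigr)\le\alpha.$$

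For (i), fix $k=m-1$, $h=1/m$ and $\lambda=(t_0,1)$. Then $d^2=t_0-1/(n-1)$ is positive for large $n$. As $n\to\infty$, we have $\lambda_2'\to1$ in probability, and the restriction defining $\Pi_+$ holds with probability tending to one. Under either prior, $B^2$ thus converges in probability to the conditional $(1-\alpha)$-quantile $B_\infty^2$ of $g(S_1/W_1',1,V')$. It suffices to show that $\mathrm P(g(t_0,1,V)>B_\infty^2)>\alpha$ for small $t_0$.

Divide $\psi$ by $\xi^2$, which does not change this event. Put $b=(3-\xi^2)/6>0$ and $\mu(x)=(\psi(x)-1)/x$. By Lemma 3.1, $\mu$ is bounded away from zero and infinity, and $\mu(x)=1+bx+O(x^2)$.

For $\zeta>0$ let $t$ solve $g(t,1,v)=1+\zeta$, and set $\beta(\zeta,v)=\zeta/t$. With $x=hvt/(1+t)$,
$$\beta(\zeta,v)=1+hv\mu(x),\qquad \zeta\ge x\mu(x).$$
Let $Y=1+hV$ and $J=(1-1/Y)^2$. It follows that, for a constant $C$,
$$\Bigl|\log\frac{\beta(\zeta,V)}{Y}\Bigr|\le C\zeta\quad(\zeta>0),\qquad \log\frac{\beta(\zeta,V)}{Y}=b\zeta J+o(\zeta)\quad(\zeta\to0). \tag{4.6}$$

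Define $a(\zeta)$ and $a_0$ by
$$\mathrm EF_k\bigl(a(\zeta)\beta(\zeta,V)\bigr)=\mathrm EF_k(a_0Y)=\alpha.$$
Let $\mathrm E_*$ denote expectation after weighting by $K_0=a_0Yf_k(a_0Y)$ and normalizing. The function $y\mapsto F_k(e^y)$ is increasing and has bounded first and second derivatives. Thus (4.6) and dominated convergence give
$$\Bigl|\log\frac{a(\zeta)}{a_0}\Bigr|\le C\zeta,\qquad \log\frac{a(\zeta)}{a_0}=-b\zeta\,\mathrm E_*J+o(\zeta). \tag{4.7}$$

The conditional probability that $g(S_1/W_1',1,V')$ exceeds $1+\zeta$ is the average of $F_k(S_1\beta(\zeta,V')/\zeta)$ over $V'$. Hence $1+\zeta>B_\infty^2$ if and only if $S_1<\zeta a(\zeta)$.

Apply this with $\zeta_0=g(t_0,1,V)-1$ and $S_1=t_0W_1$. The ratio $\zeta_0/t_0=\beta(\zeta_0,V)$ is bounded by a multiple of $Y$ and tends to $Y$ as $t_0\to0$. By (4.6), (4.7) and dominated convergence, the probability of failure is
$$\mathrm EF_k\bigl(a(\zeta_0)\beta(\zeta_0,V)\bigr)=\alpha+b\,t_0\,(\mathrm EK_0)\operatorname{cov}_*(Y,J)+o(t_0).$$
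The covariance is positive, because $J$ is a strictly increasing function of $Y$. ∎

### 4.4 Auxiliary lemmas

The first lemma is the main step in the proof of Theorem 4.1.

**Lemma 4.1.** *Suppose that $\psi$ is regular and $kh\le1$, or that $\psi(x)=(\xi+\sqrt x)^2$ and $h>0$. Then the functions in (4.3) satisfy $0<\eta\le\rho$. For all $a,b>0$ the denominator of $\bar\eta(c)$ in (4.5) is positive, and $\bar\eta$ is nondecreasing on $(0,\infty]$.*

*Proof.* In both cases $\psi$ is concave and increasing, with nondecreasing elasticity $\varepsilon<1$. The denominator is positive because $\rho\to0$ as $l\to0$, and $b/M$ has a positive density.

We use $(l,\rho)$ as coordinates. With $x=hvt/(t+l)$, the equation $g(t,l,v)=1$ becomes
$$\psi(x)=\frac{\rho}{l(1+\rho)},\qquad hv=(1+\rho)x .$$
This defines $x(l,\rho)$ and $v(l,\rho)$ for $\rho>\rho_l:=l/(y_0-l)$. The function $x$ is increasing in $\rho$ and decreasing in $l$, and $v(l,\cdot)$ increases from $0$ to $\infty$. Differentiation gives
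$$h\,\partial_\rho v=x+\frac{\psi(x)}{\rho\psi'(x)},\qquad \partial_\rho\log v=\frac{1}{1+\rho}\Bigl(1+\frac1{\rho\,\varepsilon(x)}\Bigr). \tag{4.8}$$
Thus $\partial_\rho v$ is nonincreasing in $l$, while $\partial_\rho\log v$ is nondecreasing in $l$.

By Euler's identity $t\partial_tg+l\partial_lg=1$. Hence $\eta=\omega/(1-\omega)$, where
$$\omega=l\,\partial_lg=l\bigl(\psi(x)-x\psi'(x)\bigr)=\frac{\rho}{1+\rho}\bigl(1-\varepsilon(x)\bigr). \tag{4.9}$$
The middle expression is nondecreasing in $\rho$, by concavity. The last one is nondecreasing in $l$, and shows that $0<\eta\le\rho$. So $\omega$ and $\eta$ are nondecreasing functions of $(l,\rho)$.

Fix $c$, and let $\tilde{\mathrm P}$ be the probability measure proportional to $K1\{\rho<c\}\,\mathrm P$. Given $b/M=l$, the law of $\rho$ under $\tilde{\mathrm P}$ is proportional to $w_l(\rho)\,dG_l(\rho)$ on $(\rho_l,\infty)$, where
$$G_l(\rho)=\sqrt{v(l,\rho)},\qquad w_l(\rho)=\rho^{k/2}\exp\Bigl(-\frac{v(l,\rho)}2-\frac{a\rho}{2l}\Bigr)1\{\rho<c\}.$$
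Set $G_l=0$ on $(0,\rho_l]$. Let $l<l'$, with $\rho_{l'}<c$. By (4.8), the ratio $w_{l'}/w_l$ is nondecreasing on $(\rho_{l'},c)$, and $G_{l'}/G_l$ is nondecreasing on $(\rho_l,\infty)$.

Suppose first that $\psi$ is regular and $kh\le1$. Then $\psi/\psi'\ge1$, and (4.8) gives $\rho\,\partial_\rho v\ge1/h\ge k$. Hence $w_l$ is nonincreasing, and $w_l(\rho)=\mu(\rho,\infty)$ for a measure $\mu$ on $(\rho_l,\infty)$.

We now use a standard argument for the reversed hazard rate order [14]. Fix $\rho_1>\rho_l$, and put $C=G_{l'}(\rho_1)/G_l(\rho_1)$ and $\Delta=G_{l'}-CG_l$. The function $\Delta$ vanishes at $\rho_l$ and $\rho_1$, is nonpositive between them, and is nonnegative beyond $\rho_1$. By Fubini's theorem,
$$\int_{\rho_l}^{\rho_1}w_l\,d\Delta=\int\Delta(\min(y,\rho_1))\,d\mu(y)\le0,\qquad \int_{\rho_1}^\infty w_l\,d\Delta=\int_{y>\rho_1}\Delta(y)\,d\mu(y)\ge0 .$$
After normalization, $w_l\,dG_{l'}$ is therefore stochastically larger than $w_l\,dG_l$. Multiplication by the nondecreasing function $w_{l'}/w_l$ makes it larger still.

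Thus $\rho$ is stochastically increasing in $b/M$ under $\tilde{\mathrm P}$. Consequently $\eta$ and $1\{\rho\ge c_0\}$ have nonnegative covariance under $\tilde{\mathrm P}$, for every $c_0<c$. This says that $\bar\eta(c_0)\le\bar\eta(c)$.

Suppose next that $\psi(x)=(\xi+\sqrt x)^2$, so that $\varepsilon=\sqrt{x/\psi}$. Let $\hat{\mathrm P}$ be the probability measure proportional to $(1-\omega)^{-1}\tilde{\mathrm P}=(1+\eta)\tilde{\mathrm P}$. By (4.8) and (4.9), $1-\omega=\rho\varepsilon\,\partial_\rho\log v$. The conditional density of $\rho$ under $\hat{\mathrm P}$ is therefore proportional to
$$w_l(\rho)\,\frac{\sqrt v}{\rho\varepsilon}=\frac{w_l(\rho)}{\sqrt{hl\rho}},\qquad \rho>\rho_l .$$
This family has monotone likelihood ratio in $l$. As before, it follows that $\hat{\mathrm E}(\omega\mid\rho<c_0)\le\hat{\mathrm E}\,\omega$. The two sides equal $\bar\eta/(1+\bar\eta)$, evaluated at $c_0$ and at $c$. ∎

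The second lemma handles the constraint $d^2\ge0$. It says that the interval under $\Pi_+$ always contains the interval that one would report on ignoring the groups.

**Lemma 4.2.** *Let $\psi$ be regular and $\alpha\le1/5$. Let $h=1/m$, $W\sim\chi^2_{m-1}$, $M\sim\chi^2_{m(n-1)}$ and $\rho_*=n-1$, with $m,n\ge2$. Then (4.1) holds.*

*Proof.* We may assume that $\psi(0)=1$. Put $N=mn$. The variable $T=W+M\sim\chi^2_{N-1}$ is independent of $\Xi=\log(\rho_*\Sigma)$. The event $\Sigma\le\rho_*s$ is the event $\Xi\le z_*:=\log(\rho_*^2s)$. On this event $s/W$ is at least a fraction $1/n$ of $s/W+1/M$, and hence
$$g(s/W,1/M,V)\ge\frac{(1+\Sigma)(1+s/\Sigma)}{T}\,\psi(V/N),$$
with equality if $\Xi=z_*$.

Write $(1+\Sigma)(1+s/\Sigma)=q(s)e^{y+\ell(\Xi)}$, where the constant $y$ is chosen so that $\ell(0)=0$. The function $\ell$ is convex and satisfies $\ell(z)=\ell(z_*-z)$. For the function $G$ of Lemma 4.3,
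$$\mathrm P(E_s\mid\Xi=z_*)=G(y),\qquad \alpha\ge\mathrm E\bigl[G(y+\ell(\Xi))\mid\Xi\le z_*\bigr].$$
Let $G(y_\alpha)=\alpha$. Since $G$ is strictly increasing, the desired inequality $y\le y_\alpha$ will follow from
$$\int_{-\infty}^{z_*}\bigl[G(y_\alpha+\ell(z))-\alpha\bigr]f_\Xi(z)\,dz\ge0. \tag{4.10}$$
The integrand is nonnegative for $z\le\min(0,z_*)$. We may therefore assume that $z_*>0$.

The density $f_\Xi(z)$ is proportional to $e^{(m-1)z/2}(\rho_*+e^z)^{-(N-1)/2}$. Because $\rho_*\ge1$,
$$\frac d{dz}\log\frac{\rho_*+e^z}{\rho_*+e^{-z}}=1-\frac{\rho_*^2-1}{1+\rho_*^2+2\rho_*\cosh z}\ge\frac2n .$$
As $(N-1)/n\ge m-1$, it follows that $f_\Xi(-z)\ge f_\Xi(z)$ for $z>0$.

For $0<z<z_*$ put $u=-\ell(z)\ge0$. By convexity $\ell(-z)\ge u$. The joint contribution of $z$ and $-z$ to (4.10) is thus at least
$$f_\Xi(z)\bigl[G(y_\alpha-u)+G(y_\alpha+u)-2\alpha\bigr],$$
which is nonnegative by Lemma 4.3. ∎

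**Lemma 4.3.** *Let $\psi$ be regular with $\psi(0)=1$, let $N\ge4$, and put $G(y)=\mathrm EF_{N-1}\bigl(e^y\psi(V/N)\bigr)$. If $G(y)\le1/5$, then $G(y-u)+G(y+u)\ge2G(y)$ for every $u\ge0$.*

*Proof.* Write $k=N-1$, $c=e^y$ and $\Psi=\psi(V/N)$. We first show that $G$ is convex on $(-\infty,\log(k-1)]$.

The sign of $G''(y)$ is that of $k-c\,\mathrm E_*\Psi$, where $\mathrm E_*$ refers to weighting by $\Psi^{k/2}e^{-c\Psi/2}$. Since $\psi\ge1$ and $0<\psi'\le1$, the logarithmic derivative of this weight with respect to $V$ is at most $(k-c)/(2N)$, for $c\le k$. The weighted law of $V$ is therefore smaller in likelihood ratio than the law of $N\chi_1^2/(1+c)$. As $\Psi\le1+V/N$, we obtain
$$c\,\mathrm E_*\Psi\le c+\frac c{1+c}\le k\qquad\text{for }c\le k-1,$$
which proves the convexity.

Berg and Pedersen [3] proved that the median of the standard gamma distribution, as a function of its shape parameter, has derivative between $0$ and $1$. At shape $1$ the median is $\log2$. Hence the median of $\chi^2_k$ is at most $k-2+2\log2$. For $k\ge3$ we have $f_k\le\max f_3<1/4$, by convolution. Consequently
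$$G(\log(k-1))\ge F_k(k-1)\ge\frac12-\frac{2\log2-1}{4}>\frac25 .$$
If $y+u\le\log(k-1)$, the assertion follows by convexity. Otherwise $G(y+u)>2/5\ge2G(y)$. ∎

## 5 Data from other linear mixed models

In this section we drop condition (2.3). We bound the possible loss of confidence of the Bayesian interval, and give modifications that lose none. The proofs build on the geometric mean comparison of [17]. All results hold for every $\delta$ and $\alpha$, with $\psi(x)=r(\sqrt x)^2$.

### 5.1 General balanced designs

In a stability study with random batches and a fixed time trend, both $h_1$ and $h_2$ are typically positive. In crossed designs some $h_i$ may be negative; the parameter is then restricted by $\sum_ih_i\lambda_i>0$.

**Theorem 5.1.** *Consider the model (2.1).*

*(i) If all $h_i\ge0$, then at every parameter value the Bayesian interval under $\Pi_0$ has confidence at least*
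$$1-\alpha-\frac{3}{4\sqrt\pi}\sum_i\sqrt{k_i}\,h_i^2 .$$

*(ii) For $h_i$ of any sign, let $\tilde B^2$ be the $(1-\alpha)$-quantile of $\xi^2\sum_i\lambda_i'e^{h_iV'}$ given the data. Then $\hat\nu\pm\tilde B$ is a frequentist $(\delta,\alpha)$-tolerance interval.*

If $k_i=O(m)$ and $h_i=O(1/m)$, then the loss in (i) is $O(m^{-3/2})$, uniformly in the parameter, $\delta$ and $\alpha$. By (3.1), the variable in (ii) agrees with $g(\lambda',V')$ to first order in the $h_iV'$.

*Proof.* Put $\omega_i=\lambda_i/\tau^2$ and
$$\bar h=\sum_i\omega_ih_i,\qquad M=\prod_iW_i^{\omega_i},\qquad Y=\log\psi(\bar hV)-\log M .$$
Let $M'$ and $Y'$ be the corresponding functions of the primed variables. Since $g(\lambda,V)=\tau^2Me^Y$, a squared half length of at least $\tau^2Me^c$ gives a probability of failure of at most $\mathrm P(Y>c)$.

For (ii), the inequality of arithmetic and geometric means and the bound $\psi(x)\le\xi^2e^x$ give
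$$\xi^2\sum_i\lambda_i'e^{h_iV'}\ge\xi^2\tau^2\frac M{M'}e^{\bar hV'}\ge\tau^2Me^{Y'}.$$
We can therefore take $c$ equal to the $(1-\alpha)$-quantile of $Y$.

For (i), let $\tau'^2=\sum_i\lambda_i'$ and $u_i=\lambda_i'/(\omega_i\tau'^2)$. Then $\sum_i\omega_iu_i=1$, and
$$\log\tau'^2=\log\frac{\tau^2M}{M'}+\sum_i\omega_i(u_i-1-\log u_i).$$
Because $0<(\log\psi)'\le1$,
$$\log\psi\Bigl(V'\sum_i\omega_iu_ih_i\Bigr)\ge\log\psi(\bar hV')+\min\Bigl(0,\sum_i\omega_ih_iV'(u_i-1)\Bigr).$$
For $y\ge0$ and $u>0$ we have $(1+y)(u-1)-\log u\ge\log(1+y)-y\ge-y^2/2$. Adding the two displays, we obtain
$$\log g(\lambda',V')\ge\log(\tau^2M)+Y'-\Delta(V'),\qquad \Delta(v)=\tfrac12v^2\sum_i\omega_ih_i^2 .$$
We can therefore take $c$ equal to the $(1-\alpha)$-quantile of $Y-\Delta(V)$.

By Stirling's bound the density of $\log W_i$ is at most $\sqrt{k_i/(4\pi)}$. Given $V$, the density of $Y$ is thus at most $\min_i\omega_i^{-1}\sqrt{k_i/(4\pi)}$. As $\mathrm EV^2=3$,
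$$\mathrm P(Y>c)-\alpha=\mathrm P\bigl(c<Y\le c+\Delta(V)\bigr)\le\frac32\sum_ih_i^2\sqrt{\frac{k_i}{4\pi}} .\qquad∎$$

### 5.2 Unbalanced random intercept models

Let $X_{ij}=u_{ij}^T\beta+\gamma_i+e_{ij}$, with arbitrary covariates, $m$ groups of arbitrary sizes and $N$ observations in all. Thus
$$X\sim N(U\beta,\ \sigma^2I+d^2\Gamma),$$
where $\Gamma$ is block diagonal with blocks of ones, $\sigma^2>0$ and $d^2\ge0$. The future observation has mean $\nu=u^T\beta$ and variance $\tau^2=d^2+\sigma^2$.

Fix a linear unbiased estimator $\hat\nu=\ell^TX$, with $\ell\ne0$. Its variance is at most $h\tau^2$, for $h=\max(\ell^T\ell,\ell^T\Gamma\ell)$.

Let $\mathcal L$ be the orthocomplement of $\ell$, $\Gamma\ell$ and the columns of $U$. Choose an orthonormal basis of $\mathcal L$ that diagonalizes the quadratic form $\Gamma$, with eigenvalues $\mu_j$. The corresponding contrasts $C_j\sim N(0,\sigma^2+\mu_jd^2)$ are independent of each other and of $\hat\nu$.

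Let $k_1$ be the number of $\mu_j\ge1$ and $k_2$ the number of $\mu_j=0$, and assume that both are positive. By interlacing, $k_1$ and $k_2$ fall short of $m$ and $N-m$ by at most $\operatorname{rank}U+2$. In the unbalanced one-way model, with $\hat\nu$ the mean of the group means, we have $h=1/m$, $k_1=m-2$ and $k_2=N-m$.

Draw independent $W_i'\sim\chi^2_{k_i}$ and $V'\sim\chi_1^2$, and solve $(\sigma'^2,\tau'^2)$ from
$$\sum_{\mu_j=0}\frac{C_j^2}{\sigma'^2}=W_2',\qquad \sum_{\mu_j\ge1}\frac{C_j^2}{\mu_j\tau'^2-(\mu_j-1)\sigma'^2}=W_1'. \tag{5.1}$$
Almost surely there is a unique solution with positive denominators. The second equation inverts a pivot of Wald [18], as in the generalized confidence intervals of [12]. In the balanced one-way model $\tau'^2$ has the posterior law under $\Pi_0$, but in general it is not a posterior draw.

Let $B^2$ be the $(1-\alpha)$-quantile of $\tau'^2\psi(hV')$ given the data. It can be computed by Algorithm 2 of [5], with draws $\nu'\sim N(\hat\nu,h\tau'^2)$.

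**Theorem 5.2.** *For every such design, $\hat\nu\pm B$ is a frequentist $(\delta,\alpha)$-tolerance interval. If $k_1,k_2\to\infty$ and $h\to0$, then*
$$B/(\xi\tau)=1+O_P\bigl(k_1^{-1/2}+k_2^{-1/2}+h\bigr),$$
*uniformly over designs and parameters.*

*Proof.* Let $v_j'$ be the denominators in the second sum of (5.1), and $v_j$ their values at the true parameter. Set
$$W_1=\sum_{\mu_j\ge1}C_j^2/v_j,\qquad W_2=\sum_{\mu_j=0}C_j^2/\sigma^2,\qquad V=(\hat\nu-\nu)^2/\operatorname{var}\hat\nu .$$
These are independent chi-square variables. They are also independent of the probability vector $D$ with coordinates $D_j=C_j^2/(v_jW_1)$, for $\mu_j\ge1$.

Put $1/\omega=\tau^2\sum_jD_j\mu_j/v_j$. Then $0<\omega\le1$, because $v_j\le\mu_j\tau^2$. By (5.1) and Jensen's inequality,
$$\frac{W_1}{W_1'}=\Bigl(\sum_jD_j\frac{v_j}{v_j'}\Bigr)^{-1}\le\sum_jD_j\frac{v_j'}{v_j}=\frac1\omega\,\frac{\tau'^2}{\tau^2}-\Bigl(\frac1\omega-1\Bigr)\frac{W_2}{W_2'} .$$
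With $M=W_1^\omega W_2^{1-\omega}$, and $M'$ defined in the same way, this gives
$$\frac{\tau'^2}{\tau^2}\ge\omega\frac{W_1}{W_1'}+(1-\omega)\frac{W_2}{W_2'}\ge\frac M{M'} .$$
Hence $B^2\ge\tau^2Mc(\omega)$, where $c(\omega)$ is the $(1-\alpha)$-quantile of $\psi(hV)/M$ for fixed $\omega$. Failure implies that $\tau^2\psi(hV)>B^2$, and so that $\psi(hV)/M>c(\omega)$. Given $D$, this last event has probability $\alpha$.

For the length, suppose that $\tau'^2/\tau^2$ exceeded both $W_1/W_1'$ and $W_2/W_2'$. Then $v_j'\ge v_j\tau'^2/\tau^2$ for every $j$, and the second sum in (5.1) would be less than $W_1'$. Together with the preceding display, this shows that $\tau'^2/\tau^2$ lies between the two ratios. The assertion follows, since $\log(W_i/W_i')=O_P(k_i^{-1/2})$ and $\xi^2\le\psi(hV')\le\xi^2e^{hV'}$. ∎
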